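# Open and discrete mapping theorems from directional derivatives and Jacobificators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directional derivatives and Jacobificators describe a mapping only along rays. It is shown that this is enough for an inverse mapping theorem in finite dimensions. Let $f$ be a continuous mapping from an open subset of $\mathbb R^n$ to $\mathbb R^n$, $n\ge2$. Suppose that at each point $f$ has an invertible Gâteaux derivative, or a directional derivative which is a homeomorphism, or nonempty Dini limiting sets enclosed by a compact convex set of invertible matrices. No uniformity in the point or in the direction is assumed. Then $f$ is open, every solution of $f(x)=y$ is isolated and stable, and $f$ is a local homeomorphism outside a closed null set of topological dimension at most $n-2$. Branch points can occur. For mappings from $\mathbb R^n$ to $\mathbb R^m$ with surjective Gâteaux derivatives, openness can fail whenever $1<m<n$. Applications are given to fixed points, variational inequalities on polytopes and set-valued mappings.

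**Key words:** Directional derivative, Jacobificator, mean value theorem, open mapping theorem, inverse mapping theorem

## 1 Introduction

A derivative concept in nonsmooth analysis is expected to provide optimality conditions, a mean value theorem and an inverse mapping theorem. Yang (1998) defined Dini directional derivatives of a set-valued mapping through its continuous selections. He bounded them by a compact convex set of linear operators, called a Jacobificator, and studied the first two questions. His hypotheses concern one ray at a time, and they do not relate the Jacobificators at different points. The present paper treats the third question under hypotheses of the same kind.

The known inversion theorems use one of three kinds of uniformity. The first is uniformity in the point. The theorem of Clarke (1976) and its extensions to pseudo-Jacobians require upper semicontinuity of the derivative, or estimates valid on a whole neighbourhood; see Jeyakumar and Luc (2002, 2008) and Jaramillo et al (2017).

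The second is uniformity in the direction. A mapping of $\mathbb R^n$ with an invertible Fréchet derivative at every point is a local homeomorphism. This follows from the work of Černavskii (1964) and Väisälä (1966); see also Rădulescu and Rădulescu (1989) and Saint Raymond (2002). Related results are in Gowda (2004) and Li (2021). Here the derivative at a point shows at once that the point is isolated in its fibre, and it gives the local index.

The third is a uniform bound on the inverses. Ekeland (2011) proved openness for continuous Gâteaux differentiable mappings whose derivatives have uniformly bounded right inverses.

In this paper all three kinds of uniformity are removed for continuous mappings from $\mathbb R^n$ to $\mathbb R^n$. The main result, Theorem 5.1, states that a nondegeneracy condition along rays, imposed at every point, makes the mapping open and discrete. To our knowledge this is new even for mappings with an invertible Gâteaux derivative at every point. The conclusion cannot be improved to local injectivity. The usual degree argument is not available either: the Gâteaux derivative does not determine the local index, and for $n\ge3$ it does not determine its sign (Section 7).

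The proof has two main steps. The first is a mean value theorem on arbitrary compact sets, in which two points are joined by a broken line instead of a segment. The second is a quadratic identity for the degree, which bounds the number of solutions near a generic point of the set where discreteness might fail.

Several ideas are borrowed. Applying Baire's theorem to the set where a conclusion fails is the scheme of the Looman–Menchoff theorem, see Saks (1937). The passage from cones of directions to neighbourhoods at density points goes back to Haslam-Jones (1932), see also Zajíček (2014). The degree identity rests on a form of the three-term relation of Arnold (1969).

## 2 Directional derivatives and Jacobificators

Unless stated otherwise, $n\ge2$, $\Omega\subset\mathbb R^n$ is open and $f:\Omega\to\mathbb R^n$ is continuous. The unit sphere is denoted by $\Sigma$, and $[u]=u/|u|$ for $u\ne0$. For a set $K$ of matrices, $Kd=\{Md\mid M\in K\}$, and $K_\varepsilon$ is the closed $\varepsilon$-neighbourhood of $K$ in the operator norm. The set $K$ is **nonsingular** if all its elements are invertible.

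**Definition 2.1** (Yang (1998)). *The **limiting set** $Y_f(x;d)$ is the set of cluster points in $\mathbb R^n$, as $t\downarrow0$, of*
$$q(t)=\frac{f(x+td)-f(x)}{t}.$$

If $q(t)$ converges, its limit is the directional derivative $f'(x;d)$. If $f'(x;\cdot)$ exists and is linear, it is the Gâteaux derivative $f'(x)$.

**Definition 2.2.** *A compact convex set $K$ of matrices is a **regular Jacobificator** of $f$ at $x$ if*
$$\emptyset\ne Y_f(x;d)\subset Kd,\qquad\forall d\in\mathbb R^n .$$

In this case $q(t)$ is bounded as $t\downarrow0$. Otherwise, being continuous and having a cluster point, it would have cluster points of arbitrarily large norm. Hence
$$\operatorname{dist}(q(t),Kd)\to0\qquad(t\downarrow0).\tag{1}$$

*Remark 2.1.* For the ordering cone $\mathbb R^n_+$, a regular Jacobificator is a Jacobificator in the sense of Yang (1998). His definition involves only the componentwise supremum and infimum of $Kd$, which is too little for inversion. For example, the nonsingular set $\left\{\left(\begin{smallmatrix}1&-b\\ b&1\end{smallmatrix}\right)\mid |b|\le1\right\}$ is a Jacobificator in his sense of the singular linear mapping $x\mapsto(x_1+x_2,x_1+x_2)$.

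The proofs need only the following weaker condition.

**Definition 2.3.** *A continuous mapping $v:\Sigma\to\Sigma$ is a **guiding field** of $f$ at $x$ if there is $c\in(0,1)$ with the following two properties. First, for each $d\in\Sigma$ the increment $u=f(x+td)-f(x)$ satisfies*
$$\langle u,v(d)\rangle>c|u|\tag{2}$$
*for all sufficiently small $t>0$. Second, one of the following holds:*

*(A) $v$ is odd;*

*(B) $v$ is onto, and for each $d\in\Sigma$ one has $ct\le|u|\le t/c$ for all sufficiently small $t>0$.*

The threshold for $t$ may depend on $x$ and $d$ in any way. By Borsuk's theorem, $v$ is onto in case (A) too. Note that (2) implies $u\neq0$.

Recall from Jeyakumar and Luc (2008) that a closed set $D$ of matrices, possibly unbounded, is a pseudo-Jacobian of $f$ at $x$ if
$$\limsup_{t\downarrow0}\langle\xi,q(t)\rangle\le\sup_{M\in D}\langle\xi,Md\rangle,\qquad\forall \xi,d\in\mathbb R^n.$$

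**Proposition 2.1.** *The mapping $f$ has a guiding field at $x$ in each of the following cases:*

*(i) $f$ has an invertible Gâteaux derivative at $x$;*

*(ii) $f$ has a nonsingular regular Jacobificator at $x$;*

*(iii) $f$ has a pseudo-Jacobian at $x$ contained in $\{\lambda M\mid\lambda\ge1,\ M\in K\}$, where $K$ is compact, convex and nonsingular;*

*(iv) $f'(x;\cdot)$ exists, is continuous and onto, and vanishes only at $0$.*

*The field can be taken of degree $\pm1$ in cases (i)–(iii), and in case (iv) if $f'(x;\cdot)$ is a homeomorphism.*

*Proof:* Clearly (i) implies (ii), and (ii) implies (iii) by (1).

In case (iii), let $v(d)$ be the direction of the point of $Kd$ nearest to $0$. Then $v$ is continuous and odd. By compactness there is $c>0$ such that $\langle z,v(d)\rangle\ge2c|z|$ for $d\in\Sigma$ and $z\in Kd$. In particular $v$ is homotopic to $d\mapsto[Md]$ for $M\in K$, so it has degree $\pm1$.

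If $\langle\xi,\cdot\rangle<0$ on $Kd$, then $\langle\xi,q(t)\rangle<0$ for small $t$. Such $\xi$ exist and are dense in the polar cone of $Kd$. Thus $q(t)\ne0$ for small $t$, and all cluster points of $[q(t)]$ lie in the closed convex cone $\mathbb R_+Kd$. This gives (2).

In case (iv), the field $v(d)=[f'(x;d)]$ satisfies (2) and (B), and its degree is that of $f'(x;\cdot)$. □

## 3 Mean value theorem

In this section $f(b)-f(a)$ is estimated for $a,b$ in a nonempty compact set $S\subset\Omega$. The derivative is used at a single point of $S$, although the segment $[a,b]$ may leave $S$.

A **relation** is a relatively closed subset $R$ of $\{(a,p)\in S\times\Omega\mid p\ne a\}$. It **absorbs rays at** $x\in S$ if, for each $d\ne0$, one has $(x,x+td)\in R$ for all small $t>0$.

**Lemma 3.1.** *Let $\mathcal R$ be a countable family of relations. There is a dense $G_\delta$ subset $S^*$ of $S$ such that the following hold whenever $x\in S^*$ and $R\in\mathcal R$ absorbs rays at $x$.*

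*(i) There is a dense open set $G\subset\mathbb R^n\setminus\{0\}$ with this property: for each compact $C\subset G$ there is $\tau>0$ such that*
$$(a,a+td)\in R\quad\text{for } a\in S,\ |a-x|<\tau,\ d\in C,\ 0<t\le\tau .$$

*(ii) Let $\lambda\in[0,1]$ and $\eta>0$. For all distinct $a,b\in S$ sufficiently near $x$, there is a nonempty open set of points $p$ such that*
$$|p-a-\lambda(b-a)|<\eta|b-a|,\qquad(a,p)\in R,\qquad(b,p)\in R .$$

*Proof:* Let $R\in\mathcal R$, let $Q\not\ni0$ be a closed ball with rational centre and positive rational radius, and let $\tau>0$ be rational with $S+[0,\tau]Q\subset\Omega$. The set
$$F(R,Q,\tau)=\{a\in S\mid(a,a+td)\in R,\ \forall d\in Q,\ \forall t\in(0,\tau]\}$$
is closed. Remove from $S$ the relative boundaries of these countably many sets. The remaining set $S^*$ is a dense $G_\delta$ in $S$. If $x\in S^*$ belongs to $F(R,Q,\tau)$, then so do all points of $S$ near $x$.

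(i) Let $G$ be the union of the interiors of those $Q$ for which $x\in F(R,Q,\tau)$ for some $\tau$. Any closed ball $Q_0\not\ni0$ is covered by the closed sets
$$\{d\in Q_0\mid(x,x+td)\in R,\ \forall t\in(0,1/k]\},\qquad k\text{ large}.$$
By Baire's theorem one of them contains a ball. Hence $G$ is dense. A compact subset of $G$ is covered by finitely many of the balls $Q$, and (i) follows.

(ii) Let $e_0\in\Sigma$. The set $G\cap(G+e_0)$ is open and dense. So there are a closed ball $Q$ and a compact neighbourhood $E$ of $e_0$ in $\Sigma$ such that
$$d\in G,\qquad d-e\in G,\qquad|d-\lambda e|<\eta,\qquad\forall d\in Q,\ e\in E .$$
Finitely many such sets $E$ cover $\Sigma$. Apply (i) to the union $C$ of the corresponding sets $Q$ and $Q-E$. Given $a,b$ near $x$, put $t=|b-a|$ and $e=[b-a]$, and choose a pair $(Q,E)$ with $e\in E$. The points
$$p=a+td=b+t(d-e),\qquad d\in\operatorname{int}Q,$$
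have the required properties. □

From now on $S^*$ refers to the following family $\mathcal R$. With $u=f(p)-f(a)$, it consists of the relations
$$u\in P(p-a),\qquad\langle u,w([p-a])\rangle\ge\gamma|u|,\qquad\gamma|p-a|\le|u|\le|p-a|/\gamma,$$
and their finite intersections. Here $P$ runs over the polytopes of matrices with rational vertices, $w$ over a countable dense subset of $C(\Sigma,\Sigma)$, and $\gamma$ over the positive rationals.

**Theorem 3.1.** *Let $S\subset\Omega$ be compact and $x\in S^*$.*

*(i) If $K$ is a regular Jacobificator of $f$ at $x$ and $\varepsilon>0$, then $f(b)-f(a)\in K_\varepsilon(b-a)$ for all $a,b\in S$ near $x$.*

*(ii) If $v$ is a guiding field of $f$ at $x$ and $f$ is not constant on any nonempty open set, then there is $c'>0$ such that*
$$\langle f(b)-f(a),v([b-a])\rangle>c'|f(b)-f(a)|\tag{3}$$
*for all distinct $a,b\in S$ near $x$. In particular, $f$ is injective on a neighbourhood of $x$ in $S$.*

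*Proof:* (i) Choose $P$ with $K_{\varepsilon/4}\subset P\subset K_{\varepsilon/2}$. By (1), the relation $u\in P(p-a)$ absorbs rays at $x$. Lemma 3.1 (ii) with $\lambda=1/2$ gives $p=(a+b)/2+z$, with $|z|<\eta|b-a|$, and $M,M'\in P$ such that
$$f(b)-f(a)=M(p-a)+M'(b-p)=\tfrac12(M+M')(b-a)+(M-M')z .$$
It suffices to take $\eta\operatorname{diam}P\le\varepsilon/2$.

(ii) The constant $c$ of Definition 2.3 may be taken rational. Approximating $v$ within $c/4$ by some $w$, we obtain $R\in\mathcal R$ which absorbs rays at $x$ and on which
$$\langle u,v([p-a])\rangle\ge\tfrac c2|u|.\tag{4}$$
In case (B) we also arrange that $c|p-a|\le|u|\le|p-a|/c$ on $R$. For $p$ as in Lemma 3.1 (ii), put
$$e=[b-a],\qquad u_1=f(p)-f(a),\qquad u_2=f(b)-f(p).$$

In case (A) take $\lambda=1/2$. Let $\eta$ be so small that $v([p-a])$ and $v([b-p])$ are within $c/4$ of $v(e)$. Apply (4) to $(a,p)$ and to $(b,p)$. Since $v$ is odd, we get $\langle u_i,v(e)\rangle\ge\frac c4|u_i|$ for $i=1,2$. As $p$ ranges over an open set, it can be chosen with $u_1\ne0$. Adding the two inequalities gives (3) with $c'=c/8$.

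In case (B) take $\lambda=1$. Then $|u_1|\ge c(1-\eta)|b-a|$ and $|u_2|\le\eta|b-a|/c$. For small $\eta$ we have $\langle u_1,v(e)\rangle\ge\frac c4|u_1|>0$ and $|u_2|\le\frac c{16}|u_1|$. Again (3) holds with $c'=c/8$. □

## 4 Open mapping theorem

**Theorem 4.1.** *If the continuous mapping $f:\Omega\to\mathbb R^n$ has a guiding field at every point, then $f$ is open and its fibres are at most countable.*

*Proof:* By (2), $f$ is not constant on any nonempty open set. An uncountable fibre would contain a nonempty compact set $S$ without isolated points. By Theorem 3.1 (ii), $f$ would be injective on a nonempty relatively open subset of $S$, which is impossible.

Let $x_0\in\Omega$. Since its fibre is countable, there are arbitrarily small balls $B$ centred at $x_0$ with
$$2\delta:=\min_{\partial B}|f-f(x_0)|>0 .$$
We now use the classical minimisation argument. Let $|y-f(x_0)|<\delta$. The minimum of $|f-y|$ over $\overline B$ is attained at some $x\in B$. Suppose that $\xi=f(x)-y\ne0$. The guiding field $v$ at $x$ is onto, so $v(d)=-[\xi]$ for some $d$. For small $t>0$, the increment $u=f(x+td)-f(x)$ is nonzero and small, and (2) gives
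$$|\xi+u|^2<|\xi|^2-2c|\xi||u|+|u|^2<|\xi|^2 .$$
This contradicts minimality. Hence $y\in f(B)$. □

## 5 Inverse mapping theorem

A mapping is **discrete** if every point is isolated in its fibre. Its local index $i(x,f)$ is then the Brouwer degree $\deg(f,B,f(x))$ on a small ball $B$ about $x$. The **branch set** $B_f$ is the relatively closed set of points at which $f$ is not a local homeomorphism.

We use the following result of Černavskii (1964) and Väisälä (1966); see also Rickman (1993), Section I.4.

**Theorem A.** *Let $f$ be a continuous, open and discrete mapping of a connected open subset of $\mathbb R^n$ into $\mathbb R^n$. Then $B_f$ has topological dimension at most $n-2$. The index $i(x,f)$ is either positive for all $x$ or negative for all $x$, and $|i(x,f)|=1$ if and only if $x\notin B_f$.*

The next lemma will bound the number of solutions. No regularity of $S$ or of $\partial W$ is assumed.

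**Lemma 5.1.** *Let $B$ be an open ball centred at $0$, and let $S\subset\overline B$ be compact with $0\in S$. Let $f:\overline B\to\mathbb R^n$ be continuous, with $f(0)=0$ and $0\notin f(\partial B)$. Assume that (3) holds for all distinct $a,b\in S$, with some continuous $v:\Sigma\to\Sigma$ and some $c'>0$. Let $W\subset B$ be open with $\partial W\subset S\cup\partial B$.*

*Then there is an open ball $V$ centred at $0$, disjoint from $f(\partial B)$, such that $\deg(f,W,\cdot)$ takes at most two values on $V\setminus f(S)$.*

*Proof:* *Step 1: normalisation.* Add (3) to the same inequality with $a$ and $b$ exchanged. With $e=[b-a]$, this gives
$$\langle f(b)-f(a),v(e)-v(-e)\rangle>2c'|f(b)-f(a)| .$$
The odd mapping $e\mapsto v(e)-v(-e)$ can be approximated within $c'$ by an odd mapping without zeros. Indeed, take a smooth odd approximation $v_1$ and add $Ae$ for a small generic matrix $A$. This works because the pairs $(e,A)$ with $Ae=-v_1(e)$ form a manifold of dimension $n^2-1$. After normalising, we may therefore assume that $v$ is odd and that the left side of (3) is positive.

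Let $X=S\cup\partial B$. Define $g:X\to\mathbb R^n$ by $g=f$ on $S$ and
$$g(b)=f(b)+L\operatorname{dist}(b,S)\,v([b]),\qquad b\in\partial B .$$
We have $\langle f(b),v([b])\rangle>0$ on $S\cap\partial B$. So, for large $L$, $\langle g(b),v([b])\rangle>0$ on all of $\partial B$.

Let $B'$ be a smaller open ball centred at $0$, and put
$$X_0=X\setminus B',\qquad D=\{(a,a)\mid a\in X\}\cup(X_0\times X_0),\qquad U=X^2\setminus D .$$
By compactness and the oddness of $v$, we can choose $B'$ so small that
$$\langle g(b)-g(a),v([b-a])\rangle>0,\qquad\forall(a,b)\in U.\tag{5}$$
Neither $f$ nor $g$ vanishes on $X_0$. Let $V$ be an open ball centred at $0$ and disjoint from $f(X_0)\cup g(X_0)$.

*Step 2: a bilinear form.* We use Čech cohomology with rational coefficients, see Spanier (1966) and Massey (1978). Recall that $H^*(X,X_0)=H^*_c(X\setminus X_0)$ for compact pairs. Let $\iota\in H^{n-1}(\Sigma)$ be the orientation class, and let $\omega_y$ be its pull-back by $z\mapsto[z-y]$.

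Define $\ell:H^{n-1}(X)\to\mathbb Q$ by restricting to $\partial W$, taking the coboundary in $H^n_c(W)$ and integrating. For continuous $h:X\to\mathbb R^n$ and $y\notin h(X)$,
$$\ell(h^*\omega_y)=\deg(h,W,y)=:w_h(y),$$
where the degree is that of any continuous extension of $h$. We also apply $\ell$ to relative classes, through their images in $H^{n-1}(X)$. Since $H^k(X)=0$ for $k\ge n$, the Künneth formula gives
$$H^{2n-2}(X^2)=H^{n-1}(X)\otimes H^{n-1}(X).$$

Let $p_1,p_2$ be the projections of $X^2$. The restriction
$$H^*(X^2,X_0^2)\to H^*(D,X_0^2)=H^*(X,X_0)$$
has the right inverse $p_1^*$. Hence its kernel is $H^*(X^2,D)=H_c^*(U)$. For $\beta\in H^{n-1}(X,X_0)$, the class $p_1^*\beta-p_2^*\beta$ lies in this kernel. It thus determines a class $\tilde\beta\in H^{n-1}_c(U)$, which is linear in $\beta$ and natural under mappings of compact pairs.

For $\gamma\in H^{n-1}(U)$, let $\beta*\gamma\in H^{2n-2}(X^2)$ be the image of $\tilde\beta\smile\gamma\in H_c^{2n-2}(U)$. Put
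$$I(\beta,\gamma)=(\ell\otimes\ell)(\beta*\gamma).$$
The form $I$ is bilinear.

*Step 3: a quadratic identity.* Let $h:X\to\mathbb R^n$ be continuous with $h(a)\ne h(b)$ for $(a,b)\in U$. Let $\gamma_h\in H^{n-1}(U)$ be the pull-back of $\iota$ by $(a,b)\mapsto[h(b)-h(a)]$. Let $O$ be an open ball disjoint from $h(X_0)$, and let $y,y'$ be distinct points of $O\setminus h(X)$.

Let $M$ be a large closed ball with two small open balls about $y$ and $y'$ removed, so that $h(X)\subset M$. Put $M_0=M\setminus O$. The class $\omega_y-\omega_{y'}$ vanishes on $M_0$, so it is the image of a class $\beta_{y,y'}\in H^{n-1}(M,M_0)$. We claim that
$$I(h^*\beta_{y,y'},\gamma_h)=w_h(y)^2-w_h(y')^2.\tag{6}$$

Carry out the construction of $*$ for the pair $(M,M_0)$, with the class $\gamma$ induced by $(a,b)\mapsto[b-a]$. We show that
$$\beta_{y,y'}*\gamma=\omega_y\otimes\omega_y-\omega_{y'}\otimes\omega_{y'}.\tag{7}$$
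The classes $\omega_y,\omega_{y'}$ form a basis of $H^{n-1}(M)$. The four coefficients of the left side are therefore found by restricting it to products $\Sigma_1\times\Sigma_2$ of disjoint small spheres in $M\cap O$, centred at $y$ or $y'$. On such a product the left side equals
$$(p_1^*\beta_{y,y'}-p_2^*\beta_{y,y'})\smile\gamma .$$
If the centres are different, then $\gamma$ restricts to $0$. If they are equal, take $\Sigma_1$ inside $\Sigma_2$, so that $\gamma$ restricts to $p_2^*\iota$. The product is then $\iota\otimes\iota$ for the centre $y$, and $-\iota\otimes\iota$ for the centre $y'$. This proves (7).

The cup product is natural under proper mappings and commutes with extension by zero. So the pull-back of the left side of (7) by $h\times h$ is $(h^*\beta_{y,y'})*\gamma_h$. Applying $\ell\otimes\ell$ gives (6).

*Step 4: comparison with the inclusion.* First let $h$ be the inclusion $j:X\to\mathbb R^n$, with $O=B'$. Then $w_j$ is the indicator function of $W$, so $w_j^2=w_j$. By (6),
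$$I(\beta,\gamma_j)=\ell(\beta)\tag{8}$$
for all classes $\beta=j^*\beta_{y,y'}$ with $y,y'\in B'\setminus X$.

These classes span $H^{n-1}(X,X_0)=H_c^{n-1}(X\cap B')$. Indeed, the coboundary identifies this space with the kernel of $H^n_c(B'\setminus X)\to H^n_c(B')$. It sends $j^*\beta_{y,y'}$ to the difference of the generators belonging to the components of $y$ and $y'$, and such differences span the kernel. Hence (8) holds for every $\beta$.

Now let $h=g$ and $O=V$. By (5), $\gamma_g=k\gamma_j$, where $k=\deg v$. For distinct $y,y'\in V\setminus f(S)$, (6) and (8) give
$$w_g(y)^2-w_g(y')^2=k\,\bigl(w_g(y)-w_g(y')\bigr).$$
Thus $w_g(y)$ equals $w_g(y')$ or $k-w_g(y')$. So $w_g$ takes at most two values on $V\setminus f(S)$.

Finally, $f$ and $g$ agree on $X\setminus X_0$ and send $X_0$ outside $V$. Taking $M$ to contain $f(X)$ as well, we get $f^*\beta_{y,y'}=g^*\beta_{y,y'}$ by excision. Applying $\ell$ shows that $w_f-w_g$ is constant on $V\setminus f(S)$. □

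**Theorem 5.1.** *Let $\Omega\subset\mathbb R^n$ be open, $n\geq2$, and let $f:\Omega\to\mathbb R^n$ be continuous with a guiding field at every point. Then:*

*(i) $f$ is open and discrete;*

*(ii) the local index is nonzero and has constant sign on each component of $\Omega$, and $B_f$ has topological dimension at most $n-2$;*

*(iii) if the guiding fields can be chosen of degree $\pm1$, then $B_f$ has Lebesgue measure zero.*

*In particular, all these conclusions hold if at each point $f$ has an invertible Gâteaux derivative, or a nonsingular regular Jacobificator, or a directional derivative which is a homeomorphism.*

*Proof:* (i) Openness is Theorem 4.1. Let $Z$ be the set of points having no neighbourhood on which $f$ is discrete. It is closed in $\Omega$. By Theorem 3.1 (ii) applied to closed balls, every ball contains a smaller ball on which $f$ is injective. So $Z$ is nowhere dense. By Theorem A, $\Omega\setminus Z$ is the union of two disjoint open sets $\Omega_+$ and $\Omega_-$, on which the index is positive and negative respectively.

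Suppose that $Z\ne\emptyset$. Take an open ball $B_0$ which meets $Z$ and has its closure in $\Omega$. Apply Theorem 3.1 (ii) to the closure of $Z\cap B_0$. We obtain $x\in Z\cap B_0$ and an open ball $B$ centred at $x$, with $\overline B\subset B_0$, such that (3) holds on $S=Z\cap\overline B$. Since the fibres are countable, $B$ can be chosen with $f(x)\notin f(\partial B)$. Assume that $x=0$ and $f(0)=0$.

The sets $W_\pm=\Omega_\pm\cap B$ have their boundaries in $S\cup\partial B$. By Lemma 5.1 there are a ball $V$ about $0$, disjoint from $f(\partial B)$, and an integer $N$ such that
$$\deg(f,W_+,y)-\deg(f,W_-,y)\le N,\qquad\forall y\in V\setminus f(S).$$
For such $y$, the set $f^{-1}(y)\cap B$ is a compact discrete subset of $W_+\cup W_-$, and so it is finite. The left side above is the sum of $|i(z,f)|$ over its points $z$. Thus $y$ has at most $N$ preimages in $B$.

The compact set $S$ is nowhere dense and $f$ is injective on it. By invariance of domain, $f(S)$ is nowhere dense. If some $y\in V$ had $N+1$ preimages in $B$, then by openness so would all points near $y$. This would include points of $V\setminus f(S)$, which is impossible. Hence $f$ has finite fibres on the neighbourhood $B\cap f^{-1}(V)$ of $0$. This contradicts $0\in Z$.

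(ii) This follows from (i) and Theorem A.

(iii) Suppose that $B_f$ has positive measure. Then it contains a nonempty compact set $S$ all of whose nonempty relatively open subsets have positive measure. Take $x\in S^*$ and a guiding field $v$ at $x$ of degree $\pm1$. Let $R$ be the relation in (4), and let $G$ be given by Lemma 3.1 (i). Recall that (3) holds near $x$ with $c'=c/8$.

Choose $\eta\in(0,1)$ such that $|v([z])-v(e)|<c/16$ whenever $e\in\Sigma$ and $|z-e|<\eta$. Choose finitely many closed balls in $G$ such that, for each $e\in\Sigma$, one of them lies in $\{z\mid|z-e|<\eta\}$. Let $a\in S$ be a density point of $S$. Take it so near $x$ that (3), and Lemma 3.1 (i) for the union of these balls, apply in a neighbourhood of $a$.

For $p\ne a$ near $a$, put $e=[p-a]$ and $t=|p-a|/2$, and let $Q$ be a ball belonging to $e$. The ball $p-tQ$ lies within $2t$ of $a$, and its radius is at least a fixed multiple of $t$. Since $a$ is a density point, this ball contains some $b\in S$ when $t$ is small. Both $(p-b)/t$ and $(b-a)/t$ are within $\eta$ of $e$. By (4) and (3),
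$$\langle f(p)-f(b),v(e)\rangle\ge0,\qquad\langle f(b)-f(a),v(e)\rangle>0 .$$
Hence $\langle f(p)-f(a),v([p-a])\rangle>0$ for all $p\ne a$ near $a$. A linear homotopy gives $i(a,f)=\deg v=\pm1$. By Theorem A, $a\notin B_f$, a contradiction.

The last assertion follows from Proposition 2.1. □

*Remark 5.1.* Under the hypotheses of Theorem 5.1, $f$ is a local homeomorphism at every point where (2) holds with a field of degree $\pm1$ and a threshold independent of $d$, since the index there is $\pm1$. This is so where $f$ has an invertible Fréchet derivative. It is also so where $f$ is locally Lipschitz and has a nonsingular regular Jacobificator, because (1) is then uniform in $d\in\Sigma$. Thus local invertibility in Clarke's theorem and in the theorem for everywhere Fréchet differentiable mappings are special cases.

## 6 Applications

**Corollary 6.1.** *Let $\Omega$ be bounded and connected. Let $f$ be continuous on $\overline\Omega$ and have a guiding field at every point of $\Omega$.*

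*(i) Every solution $x\in\Omega$ of $f(x)=y$ is isolated. For each small ball $B$ about $x$, every continuous mapping which is uniformly close enough to $f$ on $\overline B$ takes the value $y$ in $B$.*

*(ii) If $y\notin f(\partial\Omega)$, then $f(x)=y$ has at most $|\deg(f,\Omega,y)|$ solutions. It has a solution if and only if this degree is nonzero.*

*Proof:* By Theorem 5.1, the solutions are isolated and their indices are nonzero and of one sign. This gives (i). In (ii) the solutions are finite in number, and the degree is the sum of their indices. □

The next result replaces continuous differentiability by Gâteaux differentiability in the finite-dimensional case of a theorem of Kellogg (1976).

**Corollary 6.2.** *Let $\Omega$ be nonempty, bounded and convex, and let $g:\overline\Omega\to\overline\Omega$ be continuous with no fixed point on $\partial\Omega$. Suppose that at each point of $\Omega$, $g$ has a Gâteaux derivative of which $1$ is not an eigenvalue. Then $g$ has exactly one fixed point.*

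*Proof:* The mapping $x\mapsto x-g(x)$ has degree $1$ at $0$. Apply Corollary 6.1 (ii). □

The determinant condition below is that of Mas-Colell (1979), who proved univalence for $C^1$ mappings and so extended the theorem of Gale and Nikaido (1965). The proof uses the normal mapping, see Robinson (1992).

**Corollary 6.3.** *Let $C\subset\mathbb R^n$ be a nonempty polytope, and let $f$ be continuous and Gâteaux differentiable on a neighbourhood of $C$. For each face $E$ of $C$, including $C$ itself, let $P_E$ be the orthogonal projection onto the subspace parallel to $E$. Assume that*
$$\det\bigl(f'(x)P_E+I-P_E\bigr)>0\qquad\text{for all faces }E\text{ and all }x\in E .$$
*Then, for each $y\in\mathbb R^n$, the variational inequality*
$$x\in C,\qquad\langle f(x)-y,x'-x\rangle\ge0,\quad\forall x'\in C,$$
*has exactly one solution, and this solution depends continuously on $y$. In particular, $f$ is injective on $C$.*

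*Proof:* Let $\Pi$ be the metric projection onto $C$, and put $N(z)=f(\Pi z)+z-\Pi z$. The solutions are the points $\Pi z$ with $N(z)=y$.

Fix $z$. There are finitely many polyhedral cones covering $\mathbb R^n$, on each of which $\Pi(z+td)=\Pi z+tP_Ed$ for small $t>0$, with a fixed face $E\ni\Pi z$. So $N'(z;\cdot)$ exists, is continuous and piecewise linear, and its pieces have positive determinants. It therefore vanishes only at $0$ and has positive degree. In particular it is onto. By Proposition 2.1 (iv), $N$ has a guiding field at every point.

Since $N(z)-z$ is bounded, $N$ has degree $1$ at $y$ on all large balls. By Corollary 6.1 (ii), $N$ is bijective. Being open, it is a homeomorphism. □

For a set-valued mapping $F$, the limiting set $Y_F^\mu(x;d)$ of Yang (1998) is the union of the sets $Y_f(x;d)$ over the continuous selections $f$ of $F$ with $f(x)=\mu$.

**Corollary 6.4.** *Let $F:\Omega\to2^{\mathbb R^n}$. Assume that the limiting sets of each continuous selection of $F$ are nonempty. Assume also that, for each $x$ and each $\mu\in F(x)$, there is a nonsingular compact convex set $K$ with $Y_F^\mu(x;d)\subset Kd$ for all $d$. Then every continuous selection of $F$ is open and discrete. If every point of the graph of $F$ lies on a continuous selection, then $F$ maps open sets to open sets.*

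*Proof:* Each continuous selection has a nonsingular regular Jacobificator at every point. Apply Theorem 5.1. □

## 7 Examples

All mappings in this section are continuous and Gâteaux differentiable everywhere. Identify $\mathbb R^2$ with $\mathbb C$. For $w=re^{i\theta}\ne0$ put
$$a=e^{-r^2},\qquad\alpha=\theta-r,\qquad b(w)=\frac{e^{i\alpha}+a}{1+ae^{i\alpha}} .$$
For fixed $r$, the point $b(w)$ runs once round the unit circle with positive speed as $\theta$ increases by $2\pi$. Also
$$|b(w)-1|\le\frac{2r^2}{|1+ae^{i\alpha}|}.$$
As $r\downarrow0$, the denominator has a positive limit if $e^{i\theta}\ne-1$, and it is at least $a\sin r$ if $e^{i\theta}=-1$. Thus
$$b(re^{i\theta})\to1\quad(r\downarrow0)\qquad\text{for every }\theta.\tag{9}$$

**Example 7.1** (branch points occur). Let $k\ge2$, $f(w)=w\,b(w)^{k-1}$ and $f(0)=0$. Then $|f(w)|=|w|$, and $f'(0)=I$ by (9). Off the origin $f$ is smooth, and its Jacobian determinant is $\partial_\theta\arg f\ge1$. Each circle about $0$ is wrapped $k$ times round itself, so $i(0,f)=k$. The product of $f$ with the identity of $\mathbb R^{n-2}$ has an invertible Gâteaux derivative everywhere and a branch set of dimension $n-2$.

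**Theorem 7.1.** *Let $1\le m\le n$. The following are equivalent:*

*(i) every continuous $f:\mathbb R^n\to\mathbb R^m$ with a surjective Gâteaux derivative at every point is open;*

*(ii) $m=1$ or $m=n$.*

*Proof:* If $m=1$, then $f$ has no local extremum and so is open. The case $m=n\ge2$ is Theorem 4.1.

For $n=3$ and $m=2$, put $\zeta=ae^{i\alpha}$. Define $f:\mathbb C\times\mathbb R\to\mathbb C$ by $f(0,s)=0$ and
$$f(w,s)=\frac{e^sre^{i\alpha}}{b(w)}=e^sr\,\frac{1+\zeta}{1+\bar\zeta}=e^sre^{i\varphi(w)},\qquad\varphi=2\arg(1+\zeta)\in(-\pi,\pi).$$
This mapping is continuous. By (9), its Gâteaux derivative at $(0,s)$ is $(w,s')\mapsto e^sw$.

For $w\ne0$, the mapping $w\mapsto\zeta$ is a local diffeomorphism, so $d\varphi\ne0$. The differentials of $s+\log r$ and $\varphi$ are then independent, and $f$ has rank $2$. But $f$ takes the value $0$ and no negative real value, so it is not open.

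For general $1<m<n$, use $(w,s,z,z')\mapsto(f(w,s),z)$, where $z\in\mathbb R^{m-2}$ and $z'\in\mathbb R^{n-m-1}$. □

The last result compares the sign of the index with the sign of the Jacobian determinant.

**Theorem 7.2.** *(i) Let $\Omega\subset\mathbb R^2$ be connected, and let $f$ be continuous with an invertible Gâteaux derivative at every point. Then $\det f'$ has constant sign.*

*(ii) For $n\ge3$ there is a homeomorphism of $\mathbb R^n$ which is smooth with positive Jacobian determinant off the origin, and whose Gâteaux derivative at the origin is a reflection.*

*Proof:* (i) By Theorem 5.1 it suffices to show that $\det f'(x)$ has the sign of $i(x,f)$. After affine changes, suppose that $x=f(x)=0$, $f'(0)=I$ and $i(0,f)=-k<0$.

By Stoïlow's theorem, an open discrete planar mapping is locally a power of a homeomorphism, up to an additive constant; see Luisto and Pankka (2020). So there are arbitrarily small Jordan domains $U\ni0$ such that $\arg f$ decreases strictly, by $2\pi k$ in all, along the positively oriented curve $\partial U$.

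Let $N=k+2$, and let $z_j$ be the first point of $\partial U$ on the ray of angle $2\pi j/N$. The points $z_j$ lie on $\partial U$ in the cyclic order of the rays. For small $U$, $f(z_j)$ has an argument $\theta_j$ within $\pi/N$ of $2\pi j/N$. Thus $0<\theta_{j+1}-\theta_j<2\pi$, and the change of $\arg f$ from $z_j$ to $z_{j+1}$ is at most $\theta_{j+1}-\theta_j-2\pi$. Summing gives $-2\pi k\le2\pi-2\pi N$, a contradiction.

(ii) Let $T$ be a reflection. We construct orientation-preserving diffeomorphisms $\phi_t$ of $\Sigma$, smooth in $t>0$, which converge pointwise to $T$ as $t\to\infty$. Then $f(r\theta)=r\phi_{1/r}(\theta)$, $f(0)=0$, is the required mapping.

*Step 1: moving every point towards a small set.* For $s=\sum_i\epsilon_i2^i\ge0$, written in binary without a tail of ones, put $\sigma_+(s)=\sum_i\epsilon_i2^{(n+1)i}$. Put $\sigma_+(s)=0$ for $s<0$. This function is right-continuous. The function $\sigma(s)=\sigma_+(s)-\sigma_+(-s)$ is odd and strictly increasing, so it has a continuous, odd, nondecreasing left inverse $\kappa$.

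Let $\chi$ be a smooth probability density supported in $(0,1)$, and put
$$\sigma_t(s)=\frac st+\int\bigl(\sigma_+(s+u/t)-\sigma_+(-s+u/t)\bigr)\chi(u)\,du .$$
The $\sigma_t$ are odd increasing diffeomorphisms of $\mathbb R$, smooth in $t$, and $\sigma_t\to\sigma$ pointwise. Let these functions act on vectors coordinatewise. Then $\psi_t(\theta)=[\sigma_t(\theta)]$ is a diffeomorphism of $\Sigma$. Its inverse sends $e$ to $\sigma_t^{-1}(\lambda e)$, where $\lambda>0$ is the unique number making this a unit vector. Interpolating between $\sigma_t$ and the identity shows that $\psi_t$ preserves orientation. Also $\psi_t\to\psi:=[\sigma(\cdot)]$ pointwise.

The set $\sigma([-1,1])^n$ is covered by $O(2^{nj})$ cubes of side $2^{-(n+1)j}$, and $|\sigma|$ is bounded below on $\Sigma$. Hence the closure $C$ of $\psi(\Sigma)$ has one-dimensional Hausdorff measure zero.

Suppose that $z,z'$ lie in the closure of $\sigma(\Sigma)$ and $z=\lambda z'$ with $\lambda\ge1$. Then $\kappa(z)$ and $\kappa(z')$ are unit vectors in one closed orthant, and $|\kappa(z_i)|\ge|\kappa(z_i')|$ for all $i$. So they are equal. By compactness, $p([z])=T\kappa(z)$ defines a continuous mapping $p:C\to\Sigma$, and $p\circ\psi=T$.

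*Step 2: realising $p$ by an isotopy.* Use geodesic distance, and put $\delta_j=4\cdot2^{-j}$ and $h_0=\mathrm{id}$. Suppose that $h_j$ is a diffeomorphism of $\Sigma$ with $\operatorname{dist}(h_j,p)<\delta_j$ on $C$.

Cover $h_j(C)$ by finitely many closed balls which meet it and have a small sum of radii. Merge intersecting balls until they are disjoint. We may assume that the radii are less than $\delta_j$. We may also assume that, on the part of $h_j(C)$ in the $i$th ball, $p\circ h_j^{-1}$ stays at distance less than $\delta_{j+1}/3$ from one of its values $p_i$.

Since $\dim\Sigma\ge2$, the centres can be moved without collisions, in unit time and with speed less than $3\delta_j$, to points within $\delta_{j+1}/3$ of the $p_i$. Extend this motion to the flow of a smooth time-dependent vector field of norm at most $3\delta_j$. Before applying the flow, shrink the balls towards their centres by an isotopy supported in slightly larger disjoint balls. If they are shrunk enough, we obtain an isotopy from $h_j$ to a diffeomorphism $h_{j+1}$ with $\operatorname{dist}(h_{j+1},p)<\delta_{j+1}$ on $C$. It moves no point by more than $5\delta_j$.

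Join these isotopies into a smooth path $h_t$, $t\geq0$. It converges uniformly to a continuous mapping which equals $p$ on $C$. Therefore $\phi_t=h_t\circ\psi_t$ converges pointwise to $p\circ\psi=T$. □

## References

[1] Arnold VI (1969) The cohomology ring of the colored braid group. Math. Notes 5:138–140

[2] Černavskii AV (1964) Finite-to-one open mappings of manifolds. Mat. Sb. 65:357–369; addendum (1965) 66:471–472

[3] Clarke FH (1976) On the inverse function theorem. Pacific J. Math. 64:97–102

[4] Ekeland I (2011) An inverse function theorem in Fréchet spaces. Ann. Inst. H. Poincaré Anal. Non Linéaire 28:91–105

[5] Gale D, Nikaido H (1965) The Jacobian matrix and global univalence of mappings. Math. Ann. 159:81–93

[6] Gowda MS (2004) Inverse and implicit function theorems for H-differentiable and semismooth functions. Optim. Methods Softw. 19:443–461

[7] Haslam-Jones US (1932) Derivate planes and tangent planes of a measurable function. Quart. J. Math. 3:120–132

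[8] Jaramillo JA, Lajara S, Madiedo Ó (2017) Inversion of nonsmooth maps between Banach spaces. arXiv:1712.00565

[9] Jeyakumar V, Luc DT (2002) An open mapping theorem using unbounded generalized Jacobians. Nonlinear Anal. 50:647–663

[10] Jeyakumar V, Luc DT (2008) Nonsmooth vector functions and continuous optimization. Springer, New York

[11] Kellogg RB (1976) Uniqueness in the Schauder fixed point theorem. Proc. Amer. Math. Soc. 60:207–210

[12] Li L (2021) New inverse and implicit function theorems for differentiable maps with isolated critical points. arXiv:2104.00371

[13] Luisto R, Pankka P (2020) Stoïlow's theorem revisited. Expo. Math. 38:303–318

[14] Mas-Colell A (1979) Homeomorphisms of compact, convex sets and the Jacobian matrix. SIAM J. Math. Anal. 10:1105–1109

[15] Massey WS (1978) Homology and cohomology theory. Marcel Dekker, New York

[16] Rădulescu S, Rădulescu M (1989) Local inversion theorems without assuming continuous differentiability. J. Math. Anal. Appl. 138:581–590

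[17] Rickman S (1993) Quasiregular mappings. Springer, Berlin

[18] Robinson SM (1992) Normal maps induced by linear transformations. Math. Oper. Res. 17:691–714

[19] Saint Raymond J (2002) Local inversion for differentiable functions and the Darboux property. Mathematika 49:141–158

[20] Saks S (1937) Theory of the integral, 2nd edn. Monografie Matematyczne, Warsaw

[21] Spanier EH (1966) Algebraic topology. McGraw-Hill, New York

[22] Väisälä J (1966) Discrete open mappings on manifolds. Ann. Acad. Sci. Fenn. Ser. A I 392:1–10

[23] Yang XQ (1998) Directional derivatives for set-valued mappings and applications. Math. Meth. Oper. Res. 48:273–285

[24] Zajíček L (2014) Gâteaux and Hadamard differentiability via directional differentiability. J. Convex Anal. 21:703–713
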